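\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\pb}{\bar p}
\newcommand{\wh}{\widehat}

\title{Upper and lower bounds for the best constant in compound geometric approximation under a failure rate constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Let $W$ be a nonnegative, integer-valued random variable and $Y$ a compound geometric random variable with positive integer summands of finite mean, both equal to zero with probability $p$. When the failure rate of $W$ is at least $1/\EE Y$, a theorem of Daly (2016) bounds their total variation distance by a constant times $\EE Y-\EE W$. We show that the constant given there can be too small. We replace it by one which is always valid, is at most 1, and is within a factor $15(1-p)^{-2}$ of the best possible for every summand distribution. For a fixed aperiodic summand, not identically 1, we find the order of the best constant as $p\to0$. If the variance is finite it is asymptotic to an explicit multiple of $p$, whereas the earlier constant has order at least $\sqrt p$. Geometric summands give a bound which is attained, and which we apply to M/G/1 queues.

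\section{Introduction and main result}\label{sec:intro}

Our subject is the error made in replacing a nonnegative, integer-valued random variable $W$ by a compound geometric random variable $Y=\sum_{i=1}^NX_i$. Here $N\sim\mbox{Geom}(p)$, meaning that $\PP(N=k)=p(1-p)^k$ for $k\geq0$, where $p=\PP(W=0)\in(0,1)$. The summands $X,X_1,X_2,\ldots$ are i.i.d., independent of $N$, positive and integer-valued, with finite mean $\mu$. We write $\pb=1-p$, so that $\EE Y=\pb\mu/p$. Random variables which are added together are always independent.

The book \cite{k97} describes the role of these sums in risk, reliability and queueing. Their distance from an exponential law was bounded by Brown \cite{b90}, and their distance from a geometric law by Pek\"oz, R\"ollin and Ross \cite{prr13} and by Daly and Lef\`evre \cite{dl23}. Expansions for small $p$ are due to Blanchet and Glynn \cite{bg07}. Error bounds in which $Y$ is the approximating variable were developed by Daly \cite{d10,d16,d19}.

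We measure error by $\dtv(W,Y)=\sup_A|\PP(W\in A)-\PP(Y\in A)|$, the total variation distance. The information available on $W$ will be $p$, the mean, and a lower bound on the failure rate
$$
r_W(j)=\frac{\PP(W=j)}{\PP(W>j)}\,,\qquad j\geq0\,.
$$
To allow bounded support, we read $r_W(j)\geq\delta$ as $\PP(W=j)\geq\delta\PP(W>j)$. For exponential approximation under an upper bound on the failure rate, see Brown \cite{b15}.

The closest earlier work is \cite{d16}, which we cite with the numbering of its arXiv version. Its Theorem 1.1 asserts that if
\begin{equation}\label{eq:hyp}
r_W(j)\geq\delta>0\ \mbox{ for all }j\geq0\,,\qquad\mbox{and}\qquad\mu\geq\frac{p}{\pb\delta}\,,
\end{equation}
then
\begin{equation}\label{eq:daly}
\dtv(W,Y)\leq H_p(X)(\EE Y-\EE W)\,,
\end{equation}
where, with $u=1-\dtv(X,X+1)$,
$$
H_p(X)=\min\left\{p+\pb\,\PP(X>1),\ p\left(1+\sqrt{\frac{-2}{u\log\pb}}\right)\right\}\,.
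$$
Daly and Lef\`evre \cite{dl23} later weakened the ageing assumption in one application of the case $X=1$. We know of no later revision of (\ref{eq:daly}) for general $X$.

We will see that $H_p(X)$ can be too small, so that (\ref{eq:daly}) fails, and that it can also be too large by an unbounded factor. We therefore ask for the right constant. Conditions (\ref{eq:hyp}) hold for some $\delta$ exactly when $r_W(j)\geq1/\EE Y$ for all $j$. Let $C_p(X)$ be the least $C$ such that $\dtv(W,Y)\leq C(\EE Y-\EE W)$ for every such $W$ with $\PP(W=0)=p$.

A counterexample to (\ref{eq:daly}) follows the statement of our main theorem. In Section \ref{sec:geom} we choose $X$ to be geometric, and give two queueing applications. Section \ref{sec:proof} contains the main proofs. In Section \ref{sec:further} we show that (\ref{eq:daly}) does hold if $X$ is new better than used in expectation, and we determine the behaviour of $C_p(X)$ as $p\to0$ for aperiodic $X$.

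To define our constant, let $Z$ have mass function
$$
\PP(Z=k)=\frac{\PP(X>k)}{\mu-1}\,,\qquad k\geq1\,,
$$
with $Z=1$ if $\mu=1$. This is the equilibrium distribution of $X$ on $\{0,1,\ldots\}$, conditioned to be positive. Put
\begin{equation}\label{eq:K}
K_p(X)=\frac{2\dtv(Y,Y+Z)-p}{p+\pb\mu}\,.
\end{equation}

\begin{thm}\label{thm:main}
Let $p\in(0,1)$, and let $X$ be positive and integer-valued with finite mean $\mu$. If $W$ is nonnegative and integer-valued, $\PP(W=0)=p$, and (\ref{eq:hyp}) holds, then
$$
\dtv(W,Y)\leq\min\{1,K_p(X)\}\,(\EE Y-\EE W)\,.
$$
Conversely, for every such $p$ and $X$,
$$
C_p(X)\geq\frac{(1-p)^2}{15}K_p(X)\,.
$$
If $X=1$ almost surely then $C_p(X)=K_p(X)=p$. In particular, 1 is the smallest constant valid for all $p$ and $X$.
\end{thm}

Like $H_p(X)$, the constant $K_p(X)$ depends only on the approximating distribution. The identity (\ref{eq:h}) below gives the simple estimate
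$$
K_p(X)\leq\frac{p+2\pb\,\dtv(X,Z)}{p+\pb\mu}\,,
$$
and estimates suited to small $p$ are given in Theorem \ref{thm:small}.

\subsection{A counterexample}\label{sec:counter}

Take $p=0.01$, $\PP(X=1)=1-10^{-4}$ and $\PP(X=10001)=10^{-4}$, so that $\mu=2$ and $\EE Y=198$. Let $\PP(W>j)=0.99\,(198/199)^j$ for $j\geq0$. Then $r_W(0)=1/99$ and $r_W(j)=1/198$ for $j\geq1$, so (\ref{eq:hyp}) holds with $\delta=1/198$. Since $\EE W=197.01$ and $H_p(X)\leq0.0101$, the right-hand side of (\ref{eq:daly}) is less than $0.01$. However,
$$
\PP(W>100)>0.598\,,\qquad\PP(Y>100)\leq0.99^{101}+100\cdot10^{-4}<0.373\,,
$$
so the left-hand side exceeds $0.22$.

The gap is in the proof of Lemma 4.1 of \cite{d16}. The failure rate bound is applied there at each $k$ with $j+1-X\leq k\leq j$, but this range may contain negative $k$, at which $W$ has no mass. The results of \cite{d16} which take $X=1$ are unaffected.

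\section{Approximation with geometric summands}\label{sec:geom}

In applications we are often free to choose $X$. For a geometric $X$ we can go below the threshold on $\mu$ in (\ref{eq:hyp}) and find the worst-case error exactly. The following extends the case $X=1$ of (\ref{eq:daly}), and is proved in Section \ref{sec:proof}.

\begin{thm}\label{thm:geom}
Suppose that $\PP(W=0)=p\in(0,1)$ and $r_W(j)\geq\delta>0$ for all $j\geq0$. Let $q=\delta/(1+\delta)$, so that $q\leq p$, and let $X-1\sim\mbox{Geom}(q/p)$. Then
\begin{equation}\label{eq:geom}
\dtv(W,Y)\leq1-p-q\,\EE W\,.
\end{equation}
For each feasible value of $(p,\delta,\EE W)$, some $W$ attains equality.
\end{thm}

For any $X$ permitted by (\ref{eq:hyp}), the right-hand side of (\ref{eq:daly}) is at least $p(\delta^{-1}-\EE W)$, because $H_p(X)\geq p$. The right-hand side of (\ref{eq:geom}) equals $q(\delta^{-1}-\EE W)-(p-q)$. So if $q<p$, the error bound (\ref{eq:geom}) is smaller, by a factor of at least $p/q$, than that asserted by (\ref{eq:daly}) for any choice of $X$.

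\subsection{Application to the M/G/1 queue length}

Let $W$ be the stationary number of customers in an M/G/1 system with arrival rate $\lambda$, service time $S$ and $\rho=\lambda\EE S<1$. Then $p=1-\rho$ and $\EE W=\rho+\lambda^2\EE[S^2]/(2(1-\rho))$. Suppose that $M=\sup_{t\geq0}\EE[S-t\,|\,S\geq t]$ is finite. As in \cite{d16}, we use the inequality $r_W(j)\geq(1-\rho)/(\lambda M)$ of Ross \cite{r06}. Theorem \ref{thm:geom} gives the following.

\begin{cor}
In this setting, let $X$ be geometric on $\{1,2,\ldots\}$ with mean $1-\rho+\lambda M$. Then
$$
\dtv(W,Y)\leq\frac{\lambda^2\left(2M\EE S-\EE[S^2]\right)}{2(1-\rho+\lambda M)}\,.
$$
\end{cor}
Corollary 1.2 of \cite{d16} is the special case $M=\EE S$.

\subsection{Application to busy periods}

Now let $S$ be Erlang with $k$ phases, and let $W+1$ count the customers served in a busy period, an example from Section 3.1 of \cite{d16}. Here $p=(1+\rho/k)^{-k}$ and $\EE W=\rho/(1-\rho)$. With $y=\rho/(k+\rho)$, the total progeny formula \cite{dw69} reads
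$$
\PP(W=n-1)=a_ny^{n-1}(1-y)^{kn}\,,\qquad a_n=\frac{((k+1)n-2)!}{n!\,(kn-1)!}\,,\qquad n\geq1\,.
$$
We have
$$
\frac{a_{n+1}}{a_n}=\frac{(k+1)n+k-1}{n+1}\prod_{i=0}^{k-1}\frac{(k+1)n+i-1}{kn+i}\leq\frac{(k+1)^{k+1}}{k^k}\,,
$$
with equality in the limit $n\to\infty$. Hence $\PP(W=j+1)\leq\gamma\PP(W=j)$, where $\gamma=\rho\,((k+1)/(k+\rho))^{k+1}<1$, and the largest available $\delta$ is $(1-\gamma)/\gamma$. For geometric $X$ with mean $p/(1-\gamma)$, Theorem \ref{thm:geom} gives
$$
\dtv(W,Y)\leq1-\left(1+\frac\rho k\right)^{-k}-\frac{(1-\gamma)\rho}{1-\rho}\,.
$$
This is $O(\rho^2)$ as $\rho\to0$, while the right-hand side of (\ref{eq:daly}) has order at least $\rho$ for every permitted $X$. For $k=1$ our bound is $2\rho^2/(1+\rho)^2$. At $\rho=0.1$ it is below $0.017$, and the right-hand side of (\ref{eq:daly}) is above $0.34$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:geom}}\label{sec:proof}

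We compare both $W$ and $Y$ with a variable whose failure rate is constant from time 1 onwards. Our first lemma is a generating function form of Stein's method for the geometric distribution, as developed by Barbour and Gr\"ubel \cite{bg95} and Pek\"oz \cite{p96}. The calculation (\ref{eq:eY}) rests on the known form of the equilibrium distribution of a geometric sum, used in \cite{b90} and in Theorem 3.2 of \cite{prr13}.

Write $\wh U(z)=\EE z^U$. For a power series $f=\sum_jf_jz^j$ let $\|f\|=\sum_j|f_j|$. This norm is submultiplicative, and $\dtv(U,U')=\frac12\|\wh U-\wh{U'}\|$. Given $q\in(0,p]$, let $s=1-q$ and $G\sim\mbox{Geom}(q)$, and put
$$
\Gamma(z)=\EE z^{1+G}=\frac{qz}{1-sz}\,,\qquad\mbox{so that}\qquad1-\Gamma=\frac{1-z}{1-sz}\,.
$$
Let $W_*$ have generating function $p+\pb\Gamma$, and let $W_1$ have generating function $p+\pb z$. Both have mass $p$ at zero and failure rate at least $q/s$.

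\begin{lem}\label{lem:basic}
Let $U$ be nonnegative and integer-valued with $\PP(U=0)=p$, and let
$e_U(z)=\sum_{j\geq1}\left[\PP(U=j)-q\PP(U\geq j)\right]z^j$. Then
$$
\wh U-\wh W_*=(1-\Gamma)e_U\,.
$$
If $r_U(j)\geq q/s$ for all $j\geq1$, then $\dtv(U,W_*)\leq\pb-q\EE U=q(\EE W_*-\EE U)$.
\end{lem}
\begin{proof}
Summing the tails of $U$ gives
\begin{equation}\label{eq:e}
e_U=\wh U-p-qz\frac{1-\wh U}{1-z}\,.
\end{equation}
Subtract the same identity for $W_*$, for which $e_{W_*}=0$. This gives $e_U=(\wh U-\wh W_*)(1-sz)/(1-z)$, which is the first claim. The failure rate condition says that $e_U$ has nonnegative coefficients. In that case $\|e_U\|=\pb-q\EE U$, and we use $\|1-\Gamma\|=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
For the stated $X$ we have
$$
\wh Y=\frac{p}{1-\pb\wh X}=\frac{p-(p-q)z}{1-sz}=\wh W_*\,,
$$
so Lemma \ref{lem:basic} gives (\ref{eq:geom}). It also shows that $\EE W\leq\pb/q$, and clearly $\EE W\geq\pb$. The mixture of the laws of $W_1$ and $W_*$ with weights $t$ and $1-t$ satisfies the hypotheses, and its mean covers $[\pb,\pb/q]$ as $t$ varies in $[0,1]$. For this mixture both sides of (\ref{eq:geom}) equal $t\pb s$.
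\end{proof}

If $X=1$, Theorem \ref{thm:geom} with $q=p$ gives $C_p(X)=p$. Also $\dtv(Y,Y+1)=p$, so $K_p(X)=p$. From now on we assume that $\mu>1$, and set
$$
q=\frac1{1+\EE Y}=\frac{p}{p+\pb\mu}\,,\qquad\Lambda=\pb(\mu-1)=\frac pq-1=\EE Y-\EE W_*\,.
$$
By the definition of $Z$,
\begin{equation}\label{eq:T}
1-\wh X=(1-z)T\,,\qquad\mbox{where}\qquad T=1+(\mu-1)\wh Z\,.
\end{equation}
Using $\wh Y-p=\pb\wh X\wh Y$, define
$$
h=\wh Y(1-\wh Z)-p=\wh Y(\pb\wh X-\wh Z)\,,\qquad g=(1-\Gamma)h\,,\qquad L=\frac{q}{2p}\|g\|\,.
$$
The constant coefficient of $\wh Y(1-\wh Z)$ is $p$, so $\|h\|=2\dtv(Y,Y+Z)-p$. That is,
\begin{equation}\label{eq:h}
K_p(X)=\frac qp\|h\|=\frac qp\left\|\wh Y(\pb\wh X-\wh Z)\right\|\,.
\end{equation}

\begin{lem}\label{lem:reduce}
We have $\dtv(Y,W_*)=\Lambda L$, and
$$
\max\{L,\pb^2q\}\leq C_p(X)\leq\max\{L,q\}\,.
$$
\end{lem}
\begin{proof}
Since $1-\wh Y=(\pb/p)\wh Y(1-\wh X)$, equations (\ref{eq:e}) and (\ref{eq:T}) give
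\begin{equation}\label{eq:eY}
e_Y=s\wh Y-(p-q)-\frac{q\pb}{p}\wh YT=\frac{q\Lambda}{p}h\,,
\end{equation}
where we used $s=q\pb\mu/p$ and $p-q=q\Lambda$. The first claim follows from Lemma \ref{lem:basic}.

Let $W$ be as in the definition of $C_p(X)$. Since $1/\EE Y=q/s$, Lemma \ref{lem:basic} gives $\EE W\leq\EE W_*$ and
$$
\dtv(W,Y)\leq q(\EE W_*-\EE W)+L(\EE Y-\EE W_*)\leq\max\{L,q\}(\EE Y-\EE W)\,.
$$
The choice $W=W_*$ shows that $C_p(X)\geq L$. For $W=W_1$ we have $\dtv(W,Y)\geq\PP(N>1)=\pb^2$ and $0<\EE Y-\EE W\leq1/q$, so $C_p(X)\geq\pb^2q$.
\end{proof}

The next lemma shows that little is lost in passing from $g$ to $h$. Its proof evaluates a transform at one point, a standard way of bounding a distance from below; see \cite{wl26} for a recent instance in exponential approximation.

\begin{lem}\label{lem:two}
We have $\max\{L,q\}\leq K_p(X)\leq10L+5q$. Moreover, $\theta=\EE[1-s^Z]$ satisfies $(q/p)\theta\leq4L+2q$.
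\end{lem}
\begin{proof}
The first inequality follows from (\ref{eq:h}), because $\|g\|\leq2\|h\|$ and $\|h\|\geq|h(1)|=p$.

The coefficients of $g$ sum to zero, so $|g(s)|\leq\frac12\|g\|$. As $1-\Gamma(s)=1/(1+s)$, it follows that $h(s)\leq\|g\|$. Also,
$$
\frac1{\wh Y(s)}=1+\frac{\pb}{p}\left(1-\wh X(s)\right)\leq1+\frac{\pb\mu q}{p}=1+s\leq2\,.
$$
Hence
$$
\theta=\frac{h(s)+p}{\wh Y(s)}\leq2\|g\|+2p\,,
$$
which is the last claim.

Finally, $\|\Gamma(1-z^k)\|=2(1-s^k)$ for $k\geq0$, so $\|\Gamma(1-\wh Z)\|\leq2\theta$. From $h=g+\Gamma h$ we obtain
$$
\|h\|\leq\|g\|+2\theta+p\leq5\|g\|+5p\,.
$$
Multiplying by $q/p$ completes the proof.
\end{proof}

\begin{lem}\label{lem:one}
We have $L\leq1$.
\end{lem}
\begin{proof}
Put $x=\mu-1$ and $d=\dtv(X+Y,1+G)$. Since $\dtv(Y,W_*)=\pb d$, we have $L=d/x$. We must show that $d\leq x$, and may assume that $x<1$. Note that $p/q=1+\pb x$. We give three arguments, which between them cover all $(p,x)$.

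\emph{First argument.} The partial sums of the $X_i$ are strictly increasing, so
$$
\PP(X+Y=j)=p\sum_{n\geq1}\pb^{\,n-1}\PP(X_1+\cdots+X_n=j)\leq p\,.
$$
Also $\PP(1+G=j)=qs^{j-1}\leq p$ for $j\geq1$. For $a,b\in[0,p]$ we have $\min\{a,b\}\geq ab/p$, and Bernoulli's inequality gives $\wh X(s)\geq s(1-qx)$. Therefore
$$
1-d\geq\frac{q\wh X(s)}{s(1-\pb\wh X(s))}\geq\frac{q(1-qx)}{1-\pb s(1-qx)}=\frac{1-x+sx}{1+s(1+2\pb x)}\,.
$$
This is at least $1-x$ when $x\geq(1-x)(1+2\pb x)$, that is, when
\begin{equation}\label{eq:A}
2x(p+\pb x)\geq1\,.
\end{equation}

\emph{Second argument.} From $g=(1-\Gamma)\wh Y(\pb\wh X-\wh Z)$ we have
$$
L\leq\frac{1+\pb}{1+\pb x}\,\dtv(Y,Y+1+G)\,.
$$
Since $\PP(X=1)\geq1-x$, for $j\geq1$ we have
$$
\PP(Y=j)\geq\pb(1-x)\PP(Y=j-1)\,,\qquad\PP(Y+1+G=j)\geq q\PP(Y=j-1)\,.
$$
Thus $\dtv(Y,Y+1+G)\leq1-\min\{q,\pb(1-x)\}$. It follows that $L\leq1$ when $q\geq\pb(1-x)/(1+\pb)$, that is, when
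\begin{equation}\label{eq:B}
\pb(1-x)(1+\pb x)\leq1-\pb^2\,.
\end{equation}

\emph{Third argument.} For $0\leq t\leq x$ let $\xi_t=(1-t/x)z+(t/x)\wh X$. This is a probability generating function, and $1-\xi_t=(1-z)(1+t\wh Z)$ by (\ref{eq:T}). Let $\Phi(w)=pw/(1-\pb w)$. Then $\Phi(\xi_0)$ and $\Phi(\xi_x)$ are the generating functions of $1+N$ and $X+Y$. As $\Phi$ has radius of convergence greater than 1, we may differentiate in norm:
$$
\frac{d}{dt}\Phi(\xi_t)=-(1-\xi_t)\Phi'(\xi_t)\frac{\wh Z}{1+t\wh Z}\,.
$$
The coefficients $np\pb^{\,n-1}$ of $\Phi'$ are unimodal in $n$. If $m(p)$ is their maximum, the coefficients of $(1-w)\Phi'(w)$ therefore have absolute sum $2m(p)$. So the derivative above has norm at most $2m(p)/(1-t)$, and
$$
\dtv(X+Y,1+N)\leq-m(p)\log(1-x)\,.
$$
Next, $N$ and $G$ are distributed as the integer parts of exponential variables with rates $\ell_1=\log(1+p/\pb)$ and $\ell_2=\log(1+p/(\pb\mu))$. By concavity, $\ell_1/\mu\leq\ell_2\leq\ell_1$. Since $\int_0^\infty|\partial_\ell(\ell e^{-\ell y})|\,dy=2/(e\ell)$, we get $\dtv(N,G)\leq e^{-1}\log\mu$. Hence, for any $m\geq m(p)$,
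\begin{equation}\label{eq:C}
d\leq\psi_m(x):=-m\log(1-x)+e^{-1}\log(1+x)\,.
\end{equation}

\emph{Conclusion.} Each of (\ref{eq:A}) and (\ref{eq:B}) remains true when $p$ or $x$ is increased, and (\ref{eq:B}) holds for all $x$ if $p\geq2/5$. The function $m(p)$ is increasing, because it equals $np\pb^{\,n-1}$ on $[1/(n+1),1/n]$. For $m\geq e^{-1}$ the function $\psi_m$ is convex and vanishes at zero, so $\psi_m(x_0)\leq x_0$ implies $\psi_m(x)\leq x$ on $[0,x_0]$. In each row of the following table, $m$ is the value of $m(p)$ at the right endpoint, the stated condition covers $x\geq x_0$, and (\ref{eq:C}) covers $x\leq x_0$.
\begin{center}
\begin{tabular}{ccccc}
\hline
Range of $p$ & $x_0$ & Condition & $m$ & Upper bound on $\psi_m(x_0)$\\
\hline
$(0,1/5]$ & 0.71 & (\ref{eq:A}) & $256/625$ & 0.705\\
$[1/5,1/4]$ & 0.68 & (\ref{eq:A}) & $27/64$ & 0.672\\
$[1/4,1/3]$ & 0.60 & (\ref{eq:B}) & $4/9$ & 0.581\\
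$[1/3,2/5]$ & 0.50 & (\ref{eq:B}) & $12/25$ & 0.482\\
\hline
\end{tabular}
\end{center}
This exhausts all cases.
\end{proof}

Lemmas \ref{lem:reduce}--\ref{lem:one} now give
$$
C_p(X)\leq\max\{L,q\}\leq\min\{1,K_p(X)\}\,,\qquad K_p(X)\leq10L+5q\leq15\pb^{-2}C_p(X)\,,
$$
and Theorem \ref{thm:main} is proved.

\section{Further results on the best constant}\label{sec:further}

We close with two results which locate $C_p(X)$ relative to $H_p(X)$. The notation is that of Section \ref{sec:proof}.

\subsection{Approximation with NBUE summands}

Call $X$ new better than used in expectation (NBUE) if $\EE[X-j\,|\,X>j]\leq\mu$ for every integer $j\geq0$ with $\PP(X>j)>0$. Lemma 4.2 of \cite{d16}, which is independent of the gap noted in Section \ref{sec:counter}, is equivalent to the inequality $\dtv(Y,Y+1)\leq H_p(X)$. The following therefore establishes (\ref{eq:daly}) for NBUE summands.

\begin{prop}
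If $X$ is NBUE, then $C_p(X)\leq\dtv(Y,Y+1)$.
\end{prop}
\begin{proof}
We have $\dtv(Y,Y+1)\geq p\geq q$. So we may assume that $\mu>1$, and by Lemma \ref{lem:reduce} it suffices to bound $L$. Write $g=-(1-z)\wh YB$, where
$$
B=\frac{\wh Z-\pb\wh X}{1-sz}=(p+\pb\mu)\wh Z-\frac{\pb z(1-\wh Z)}{1-sz}\,.
$$
The second form follows from (\ref{eq:T}) and $1+\Lambda(1-z)=(p+\pb\mu)(1-sz)+\pb z$. Thus $B_0=0$ and, for $j\geq1$,
\begin{align*}
B_j&=(p+\pb\mu)\PP(Z=j)-\pb s^{j-1}\left(1-\EE[s^{-Z};Z<j]\right)\\
&\geq(p+\pb\mu)\PP(Z=j)-\pb\,\PP(Z\geq j)\,.
\end{align*}
The NBUE property says that $\PP(Z\geq j)\leq\mu\PP(Z=j)$ for $j\geq1$, so $B_j\geq0$. Hence $\|B\|=B(1)=p/q$, and $L\leq\frac12\|(1-z)\wh Y\|=\dtv(Y,Y+1)$.
\end{proof}

\subsection{Approximation for small $p$}

Call $X$ aperiodic if its support has greatest common divisor 1. Let $v_n$ be its renewal sequence, given by $\sum_{n\geq0}v_nz^n=1/(1-\wh X)$ and $v_{-1}=0$. For aperiodic $X$ the series $T$ has no zero in the closed unit disc. As observed by Erd\H{o}s, Feller and Pollard \cite{efp49}, Wiener's lemma then gives
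$$
V=\sum_{n\geq0}|v_n-v_{n-1}|=\|1/T\|<\infty\,.
$$

\begin{thm}\label{thm:small}
Let $X$ be aperiodic with $1<\mu<\infty$. For all $p\in(0,1)$,
\begin{equation}\label{eq:order}
\frac{(1-p)^2}{10\mu^2}\,\EE\min\{1,pZ\}\leq C_p(X)\leq K_p(X)\leq2V\,\EE\min\{1,pZ\}\,.
\end{equation}
Suppose also that $\EE[X^2]<\infty$, and let
$$
A=\frac1{\mu-1}\sum_{n\geq1}|\mu v_n-1|\,,\qquad\kappa=\frac{\EE[X(X-1)]}{2\mu(\mu-1)}\,.
$$
Then $A<\infty$, $K_p(X)\leq(1+2A)p/(p+\pb\mu)$ for all $p$, and
\begin{equation}\label{eq:limit}
\lim_{p\to0}\frac{C_p(X)}{p}=\frac1\mu\max\left\{1,\ \frac{A+\kappa-1}{2}+\kappa e^{1/\kappa-2}\right\}\,.
\end{equation}
\end{thm}
\begin{proof}
We use the identity
\begin{equation}\label{eq:YX}
\wh Y(1-\wh X)=p(1-\wh X\wh Y)\,.
\end{equation}
Dividing it by $T$ shows that $\dtv(Y,Y+1)\leq pV$. Conditioning on $Z$ and using the triangle inequality, $\dtv(Y,Y+Z)\leq\EE\min\{1,pVZ\}$. Since $V\geq1$, this gives the upper bound in (\ref{eq:order}).

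For the lower bound, Lemmas \ref{lem:reduce} and \ref{lem:two} give $(q/p)\theta\leq6\pb^{-2}C_p(X)$. On the other hand,
$$
\theta\geq\EE\left[1-e^{-qZ}\right]\geq(1-e^{-1})\frac qp\,\EE\min\{1,pZ\}\,.
$$
The bound follows because $q/p\geq1/\mu$ and $1-e^{-1}>0.6$.

Now let $\EE[X^2]<\infty$, so that $\EE Z=\kappa\mu<\infty$. Define
$$
R=\frac{1-\wh Z}{1-\wh X}=\frac{1-\wh Z}{1-z}\cdot\frac1T=\frac1{\mu-1}\left(\frac{\mu}{1-\wh X}-\frac1{1-z}\right)\,.
$$
The second expression shows that $\|R\|\leq V\EE Z$ and $R(1)=\kappa$. The third shows that $R_0=1$ and $\|R-1\|=A$. By (\ref{eq:YX}),
$$
h=p\left(R-1-R\wh X\wh Y\right)\,,
$$
so $K_p(X)\leq(1+2A)q$ by (\ref{eq:h}).

Let $p\to0$. Then $\|\wh X\wh Y-\Gamma\|=2(\mu-1)L\leq2(\mu-1)K_p(X)\to0$. Also, by dominated convergence, $\|(R-\kappa)\Gamma\|\leq2\sum_k|R_k|(1-s^k)\to0$. Therefore, in norm,
$$
\frac gp=(R-1)+D+o(1)\,,\qquad\mbox{where}\qquad D=(1-2\kappa)\Gamma+\kappa\Gamma^2\,.
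$$
We have $D_0=0$ and $D_j=qs^{j-1}[1-2\kappa+\kappa(j-1)q/s]$ for $j\geq1$. Each coefficient tends to zero, while $R-1$ is a fixed series of finite norm, so $\|R-1+D\|-\|D\|\to A$. Convergence of Riemann sums gives
$$
\|D\|\to\int_0^\infty|1-2\kappa+\kappa y|e^{-y}\,dy=\kappa-1+2\kappa e^{1/\kappa-2}\,,
$$
where we used $\kappa\geq1/2$, a consequence of $\EE[X^2]\geq\mu^2$. Hence $L/q=\|g\|/(2p)$ converges to the second entry of the maximum in (\ref{eq:limit}). Since $q/p\to1/\mu$, Lemma \ref{lem:reduce} completes the proof.
\end{proof}

As a first illustration, let $X$ be uniform on $\{1,2\}$. Then $\mu v_n-1=\frac12(-\frac12)^n$, so $A=1$ and $\kappa=2/3$. We obtain $K_p(X)\leq6p/(3-p)$ for all $p$. As $p\to0$ we have $C_p(X)\sim2p/3$, whereas $H_p(X)\sim2\sqrt p$.

More generally, fix any $X$ with finite mean and $u>0$. It is aperiodic, and $H_p(X)\sim\sqrt{2p/u}$. If $\EE[X^{3/2}]<\infty$ then $\EE\sqrt Z<\infty$, and (\ref{eq:order}) with dominated convergence gives $K_p(X)=o(\sqrt p)$. Theorem \ref{thm:main} then improves on (\ref{eq:daly}) by a factor tending to infinity. If instead $\PP(X>k)$ is of exact order $k^{-\tau}$ with $1<\tau<2$, then (\ref{eq:order}) shows that $C_p(X)$ is of exact order $p^{\tau-1}$. So when $\tau<3/2$, for every sufficiently small $p$ there is a $W$ satisfying (\ref{eq:hyp}) for which (\ref{eq:daly}) fails, and no constant multiple of $H_p(X)$ repairs it.

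\end{document}
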